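# Sharp Hölder thresholds for the roots of smoothing spline M-estimating equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** A smoothing spline M-estimate can be defined as a minimizer of a penalized loss, as a root of the estimating equation, or as an approximate root. We show that these definitions are not asymptotically equivalent. Consider splines of order $m$ on $[0,1]^p$, with a regular random design and a regular error density. Let the moment function be bounded and Hölder with exponent $\gamma<1$, and no smoother than this on some interval. Suppose the bias is at most of the order of the stochastic error. Near the true function, the Bahadur type representation then holds for the minimizer for every $\gamma>0$. It holds for all exact roots if and only if $\gamma>p/(4m+p)$, and for all approximate roots with negligible tolerance if and only if $\gamma\ge p/(2m+p)$. Below these thresholds we find the exact convergence rate of the worst root. In particular, a correctly specified penalized likelihood can have uniformly consistent local maximizers that converge polynomially more slowly than the optimal rate.

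**AMS 2000 subject classifications:** Primary 62G08, 62G20; secondary 62G35.

**Keywords and phrases:** Smoothing spline, approximate root, Bahadur type representation, Hölder continuity, local minimizer, chaining.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent observations from the model
$$Y_i=\theta_0(X_i)+e_i,\tag{1.1}$$
with covariates in $\mathbb I=[0,1]^p$ and $\theta_0$ in the Sobolev space $H^m(\mathbb I)$, $m>p/2$. A loss $\rho$, with moment function $\varphi=-\rho'$, and a quadratic roughness penalty $J$ give the criterion
$$l_n(\theta)=\sum_{i=1}^n\rho(Y_i-\theta(X_i))+\frac\lambda2J(\theta).\tag{1.2}$$
One may estimate $\theta_0$ by minimizing $l_n$, by finding a zero of its gradient, or by making the gradient small. For a parameter of fixed dimension the choice hardly matters. If $\varphi$ is bounded and Hölder with any positive exponent, then under the usual nondegeneracy conditions all consistent estimates of the three kinds have the same linear expansion (He and Shao (1996); van der Vaart and Wellner (1996, Theorem 3.3.1)).

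For splines with smooth criteria, rates and linear expansions were obtained by Cox (1983), Cox and O'Sullivan (1990), and Shang and Cheng (2013). For nonsmooth criteria, van de Geer (2002) obtained rates for minimizers under Lipschitz losses, and Kalogridis (2020, 2022) treated convex losses in one and several dimensions. In finite dimensions, Mei, Bai and Montanari (2018) showed that sufficiently smooth nonconvex criteria inherit their stationary points from the population risk.

The work closest to ours is Shang (2010), where $p=1$ and the estimate is any consistent approximate root. That paper admits every Hölder exponent $\gamma\in(0,1]$ for $\varphi$, but derives the convergence rate only for $\gamma=1$. For smaller exponents the rate must be known in advance, and the entropy integral behind its Lemma A.1 is finite only when $\gamma>1/(2m)$.

We ask how small $\gamma$ can really be, and whether the answer depends on the definition of the estimate. Under the assumptions of Section 2, and when the bias does not dominate the stochastic error, the answer for estimates near $\theta_0$ is as follows.

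| Estimates | Range in which the representation holds | $m=2,\ p=1$ |
|---|---|---|
| Minimizers | $\gamma>0$ | $\gamma>0$ |
| All exact roots | $\gamma>p/(4m+p)$ | $\gamma>1/9$ |
| All approximate roots with negligible tolerance | $\gamma\ge p/(2m+p)$ | $\gamma\ge1/5$ |

The last two ranges are sharp for every moment function that is exactly $\gamma$-Hölder on some interval, in the sense of Assumption A.5. Both thresholds lie below the entropy limit $p/(2m)$. No convexity or preliminary rate is assumed, and the effective sample size per bandwidth need only grow faster than $\log n$.

The upper bound rests on a chaining argument in which the binary digits of the errors are revealed one at a time. The digits already revealed confine all roots to a small set, against which the next digits average out. The size of this set is controlled by an analogue of the squeezing property of dissipative equations (Temam (1997)).

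The lower bound for exact roots comes from adding a fine staircase function to the loss. The staircase displaces the minimizer but has no effect on the equation it solves. This idea is borrowed from the pinning of elastic chains and interfaces (Aubry and Abramovici (1990); Dirr, Dondl and Scheutzow (2011)). Our use of bumps at the design points is related to the constructions of Birgé and Massart (1993).

Section 2 fixes notation and assumptions, Section 3 states the results, and Section 4 gives examples. Section 5 collects technical tools and Section 6 lists what remains open. Appendix A proves the main results and Appendix B proves the tools.

## 2. Notation and assumptions

Let $m>p/2$ be an integer and put $s=m/p$. On $H^m=H^m(\mathbb I)$ define
$$V(u,g)=E\{u(X)g(X)\},\qquad J(u,g)=\sum_{|\alpha|=m}\frac{m!}{\alpha!}\int_{\mathbb I}\partial^\alpha u\,\partial^\alpha g.$$
Write $J(u)=J(u,u)$, $\|u\|_0^2=V(u,u)$ and $\langle\cdot,\cdot\rangle_1=V+J$. Let $K$ be the reproducing kernel of $\langle\cdot,\cdot\rangle_1$, and define $W$ by $\langle Wu,g\rangle_1=J(u,g)$. The gradient of $l_n$ is
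$$S_{n,\lambda}(\theta)=\sum_{i=1}^n\varphi(Y_i-\theta(X_i))K_{X_i}+\lambda W\theta .$$
For a tolerance $\delta\ge0$, the set of approximate roots near $\theta_0$ is
$$\mathcal Z_n(\delta)=\{\theta\in H^m:\ \|S_{n,\lambda}(\theta)\|_1\le\delta,\ \|\theta-\theta_0\|_{\sup}\le\epsilon_0\}.\tag{2.1}$$
Here $\epsilon_0>0$ is a sufficiently small constant that does not depend on $n$. The exact roots form $\mathcal Z_n(0)$.

Given deterministic sequences $\lambda=\lambda_n$ and $\delta_n$, the bandwidth, effective sample size and standardized tolerance are
$$h=(\lambda/n)^{1/(2m)},\qquad N=nh^p,\qquad \bar\delta_n=\delta_n/(nh^m).$$
We measure errors in the norm of $\langle\cdot,\cdot\rangle_h=V+h^{2m}J$, which dominates $\|\cdot\|_0$.

**Assumption A.1.** *The $X_i$ are iid with a density bounded away from zero and infinity on $\mathbb I$. The $e_i$ are iid and independent of the $X_i$, and $\theta_0\in H^m$.*

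**Assumption A.2.** *$\varphi$ is bounded, and $|\varphi(x)-\varphi(x')|\le C|x-x'|^\gamma$ for all $x,x'$, where $0<\gamma<1$.*

**Assumption A.3.** *The error density $f_e$ is positive, continuous, of bounded variation, and monotone in each tail. The function $\zeta(t)=E\varphi(e-t)$ satisfies $\zeta(0)=0$ and $\zeta'(0)=1$.*

Since $\zeta'(t)=\int\varphi(x-t)\,df_e(x)$, the derivative $\zeta'$ exists, is bounded, and is $\gamma$-Hölder. Any positive value of $\zeta'(0)$ can be reduced to one by rescaling $\varphi$, $\lambda$ and $\delta_n$.

**Assumption A.4.** *$h\to0$, $N/\log n\to\infty$ and $\bar\delta_n\to0$.*

The next assumption is used only for lower bounds. It says that the exponent $\gamma$ is exact throughout some interval, which may be arbitrarily short.

**Assumption A.5.** *There are a compact interval $I_0$ of positive length and $c>0$ such that $\max_I\varphi-\min_I\varphi\ge c|I|^\gamma$ for every closed interval $I\subset I_0$.*

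The linear term of the Bahadur type representation is $\tilde\theta=\theta_0+\tilde u$, where
$$\langle\tilde u,g\rangle_h=-\frac1n\sum_{i=1}^n\varphi(e_i)g(X_i)-h^{2m}J(\theta_0,g),\qquad g\in H^m.\tag{2.2}$$
In the notation of Shang (2010), $\tilde u=-DS_\lambda(\theta_0)^{-1}S_{n,\lambda}(\theta_0)$. We have $\|\tilde u\|_h=O_p(r_n)$, where
$$r_n=B_n+N^{-1/2},\qquad B_n=\sup_{\|g\|_h\le1}h^{2m}|J(\theta_0,g)|\le h^mJ(\theta_0)^{1/2}.$$
The choice $h\asymp n^{-1/(2m+p)}$ gives the optimal rate $r_n\asymp n^{-m/(2m+p)}$.

Constants $c,C>0$ may change from line to line and do not depend on $n$ or $\epsilon_0$. The supremum of an empty set is zero. All suprema below are taken over sections of Borel sets, and so are measurable for the completed probability measure.

## 3. Main results

### 3.1. Convergence rate

The distance of the worst root from the linear term is governed by
$$\Delta_n=\bar\delta_n+\eta_n'+\eta_n,\qquad \eta_n'=(\bar\delta_nN^{-s})^\gamma,\qquad\eta_n=N^{-2s\gamma/(1-\gamma)}.\tag{3.1}$$
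Put $\Delta_n^*=\Delta_n$ if $\gamma\ne1/(4s+1)$, and $\Delta_n^*=\Delta_n+N^{-1/2}\log N$ if $\gamma=1/(4s+1)$.

**Theorem 3.1.** *Under Assumptions A.1–A.4,*
$$\sup_{\theta\in\mathcal Z_n(\delta_n)}\|\theta-\tilde\theta\|_h=O_p(\Delta_n^*)+o_p(r_n).$$
*In particular, $\sup_{\theta\in\mathcal Z_n(\delta_n)}\|\theta-\theta_0\|_h=O_p(r_n+\Delta_n^*)$.*

Each term of (3.1) is attained. Moreover, exact roots can be displaced from $\tilde\theta$ in any prescribed direction.

**Theorem 3.2.** *Under Assumptions A.1–A.5 there is $c_0>0$ with the following properties.*

*(i) Fix $v\in H^m$ with $\|v\|_{\sup}\le1$, and a deterministic sequence $0<\tau_n\le c_0\eta_n$. With probability tending to one, $l_n$ has a local minimizer $\hat\theta\in\mathcal Z_n(0)$ such that*
$$\|\hat\theta-\theta_0\|_{\sup}=o_p(1),\qquad\|\hat\theta-\tilde\theta-\tau_nv\|_h=o_p(r_n+\tau_n).$$

*(ii) $\displaystyle\sup_{\theta\in\mathcal Z_n(\delta_n)}\|\theta-\tilde\theta\|_0\ge c_0\Delta_n-o_p(r_n)$.*

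Thus, if $\gamma\ne1/(4s+1)$ and $r_n=o(\Delta_n)$, the worst root has error of exact order $\Delta_n$ in both $\|\cdot\|_0$ and $\|\cdot\|_h$.

**Remark 3.1.** The exponents have a simple interpretation. Moving one fitted value by $y$, while holding the others fixed, costs about $y^2N^{2s}$ in the penalty. On the same scale the loss has dips of depth $y^{1+\gamma}$. The dips can hold the fit in place when $y\lesssim N^{-2s/(1-\gamma)}$, and at this scale $\varphi$ oscillates by $\eta_n$. A tolerance $\delta_n$ lets every fitted value move freely by about $\bar\delta_nN^{-s}$, and at that scale $\varphi$ oscillates by $\eta_n'$.

**Remark 3.2.** Assuming consistency in $\|\cdot\|_1$, as Shang (2010) does, need not exclude the slow roots. Suppose $r_n=o(\min\{\eta_n,h^m\})$. Take $v=1$ and $r_n\ll\tau_n\ll\min\{\eta_n,h^m\}$ in Theorem 3.2(i). The resulting root has error of order $\tau_n$, yet $\|\hat\theta-\theta_0\|_1\le h^{-m}\|\hat\theta-\theta_0\|_h=o_p(1)$.

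### 3.2. Bahadur type representation

The minimizer is unaffected by this phenomenon.

**Theorem 3.3.** *Under Assumptions A.1–A.4, with probability tending to one, $l_n$ attains its minimum over $\{\theta\in H^m:\|\theta-\theta_0\|_{\sup}\le\epsilon_0\}$ and every such minimizer $\hat\theta$ is an exact root. Uniformly over these minimizers, $\|\hat\theta-\tilde\theta\|_h=o_p(r_n)$.*

Say that *the representation holds on* a random set $\mathcal Z$ if $\sup_{\theta\in\mathcal Z}\|\theta-\tilde\theta\|_h=o_p(N^{-1/2})$.

**Corollary 3.4.** *Let Assumptions A.1–A.5 hold, with $B_n=O(N^{-1/2})$.*

*(i) The representation holds on the set of minimizers in Theorem 3.3 for every $\gamma$.*

*(ii) It holds on $\mathcal Z_n(0)$ if and only if $\gamma>p/(4m+p)$.*

*(iii) It holds on $\mathcal Z_n(\delta_n)$ for every sequence $\delta_n=o(n^{1/2}h^{m-p/2})$ if and only if $\gamma\ge p/(2m+p)$.*

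*Part (i) and the "if" statements do not need Assumption A.5.*

**Remark 3.3.** For $p=1$, the tolerance in (iii) is the one allowed by Assumption A.7 and condition (ii) of Theorem 3.1 in Shang (2010). By Theorem 3.2(ii), it cannot be enlarged to the exact order $n^{1/2}h^{m-p/2}$.

## 4. Examples

**Example 4.1.** Let $\varphi_H(x)=-\max\{-1,\min\{x,1\}\}$ be Huber's moment function, and put
$$\varphi(x)=\varphi_H(x)+a\sum_{j\ge1}b^{-j\gamma}\sin(b^jx).\tag{4.1}$$
For large $b$, the series is $\gamma$-Hölder and oscillates by at least $c|I|^\gamma$ on every short interval $I$ (Falconer (1990, Example 11.3)). Hence Assumptions A.2 and A.5 hold for every $a>0$. For normal, Laplace or Student errors and small $a$, Assumption A.3 holds after rescaling. So arbitrarily small uniform perturbations of Huber's function exhibit the thresholds.

Take cubic splines, with $m=2$, $p=1$ and $h=n^{-1/5}$. The minimizer has error $O_p(n^{-2/5})$ for every $\gamma$. For $\gamma<1/9$, the worst exact root has error of order $n^{-16\gamma/(5(1-\gamma))}$. For $\gamma<1/5$, the worst root with tolerance $n^{1/5}$ has error of order $n^{-2\gamma}$. At $\gamma=1/17$ the three rates are $n^{-2/5}$, $n^{-1/5}$ and $n^{-2/17}$.

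**Example 4.2.** Take $\varphi$ from (4.1) with small $a$, and let the error density be proportional to $e^{-\rho}$. Then $-l_n$ is a correctly specified penalized log-likelihood. The density is continuously differentiable with exponential tails, $\zeta(0)=0$, and $\zeta'(0)$ is the Fisher information. Assumption A.3 therefore holds after rescaling.

Let $h\asymp n^{-1/(2m+p)}$ and $\gamma<p/(4m+p)$. By Theorem 3.2(i), this likelihood has uniformly consistent local maximizers whose error exceeds the optimal rate by a power of $n$.

## 5. Theoretical framework

Assumptions A.1–A.4 are in force from now on. The propositions below are proved in Appendix B.

### 5.1. Blocks and the design

For a function $u$, write $u_i=u(X_i)$. Let $V_n(u,g)=n^{-1}\sum u_ig_i$. For $a\in\mathbb R^n$, put
$$|a|_n^2=\frac1n\sum a_i^2,\qquad\|a\|_*=\sup_{\|g\|_h\le1}\frac1n\sum a_ig_i.$$

Partition $\mathbb I$ into cubes of side $1/\lceil1/h\rceil$, called blocks. A subscript $b$ restricts the sum or integral in $V_n$, $V$ or $J$ to the block $b$. Define
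$$[g]_b^2=h^{-p}\{V_b(g,g)+h^{2m}J_b(g)\},\qquad[a]_{*b}=\sup_{[g]_b\le1}\frac1N\sum_{X_i\in b}a_ig_i.$$
Then $\|g\|_h^2=\sum_bh^p[g]_b^2$ and $\|a\|_*^2\le\sum_bh^p[a]_{*b}^2$. The Sobolev and interpolation inequalities on a rescaled block give
$$\sup_b|g|\le C[g]_b,\qquad h^{2|\alpha|}\int_b|\partial^\alpha g|^2\le Ch^p[g]_b^2\quad(|\alpha|\le m).\tag{5.1}$$
In particular, the reproducing kernel $K^h$ of $\langle\cdot,\cdot\rangle_h$ satisfies $|K^h|\le Ch^{-p}$.

**Proposition 5.1.** *(i) There are $\nu_n\to0$ and events $\Omega_n$, determined by the design and with $P(\Omega_n)\to1$, on which every block contains at most $CN$ design points and*
$$|V_{n,b}(u,g)-V_b(u,g)|\le\nu_nh^p[u]_b[g]_b\quad\text{for all }b,u,g.$$

*(ii) $\|\tilde u\|_h=O_p(r_n)$ and $\big||\tilde u|^{1+\gamma}\big|_n=o_p(r_n)$.*

On $\Omega_n$ we therefore have $|(V_n-V)(u,g)|\le\nu_n\|u\|_h\|g\|_h$. For large $n$ it follows that
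$$|g|_n\le2\|g\|_h,\qquad\|g\|_h^2\le2\{|g|_n^2+h^{2m}J(g)\},\qquad\|a\|_*\le2|a|_n.\tag{5.2}$$

### 5.2. A multiplier inequality

For $y>0$ and $k\ge1$, let
$$\mathcal E(y,k)=\{w\in H^m:\ |w|_n\le y,\ h^{2m}J(w)\le k^{2s}y^2\}.$$
Let $\sigma_i$ be independent symmetric signs.

**Proposition 5.2.** *Fix a design in $\Omega_n$. Let $\psi_1,\dots,\psi_n$ be Lipschitz with constant $Cy^{\gamma-1}$, and let $|\psi_i(x)|\le C(y+|x|)^\gamma$.*

*(i) We have*
$$E\sup_{w\in\mathcal E(y,k)}\|(\sigma_i\psi_i(w_i))_i\|_*\le Cy^\gamma\sqrt{k/N}.$$
*The signs may be omitted if the $\psi_i$ are independent centered random functions that satisfy the bounds almost surely.*

*(ii) If $|\psi_i|\le Cy^\gamma$, and $T\subset\mathbb R^n$ satisfies $\log|T|\le Ckh^{-p}$, then*
$$E\max_{v\in T}\sup_{w\in\mathcal E(y,k)}\|(\sigma_i\psi_i(v_i+w_i))_i\|_*\le Cy^\gamma\sqrt{k/N}.$$

*(iii) For fixed $\epsilon>0$, the set $\mathcal E(y,k)$ can be covered by $\exp(C_\epsilon kh^{-p})$ sets of $|\cdot|_n$-diameter at most $\epsilon y$.*

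### 5.3. The errors and the moment function

**Proposition 5.3.** *For some $a_0>0$, the density $f_e$ is a mixture of uniform densities on intervals with lengths in $[a_0,2a_0]$.*

**Proposition 5.4.** *Under Assumption A.5 there is $c>0$ such that the following hold.*

*(i) Every closed interval $I\subset I_0$ contains points $x-t,x,x+t$ with*
$$\rho(x+t)+\rho(x-t)-2\rho(x)\le-c|I|^{1+\gamma}.$$

*(ii) If $I\subset I_0$ is a closed interval, then $\varphi(I)$ contains every number within $c|I|^\gamma$ of the average of $\varphi$ over $I$.*

## 6. Conclusion and future work

For smoothing splines with a rough moment function, minimizing the criterion and solving its estimating equation are different statistical procedures. We have located the Hölder exponents at which they separate, and quantified the loss below them.

At the single exponent $\gamma=p/(4m+p)$, our upper and lower bounds may differ by a factor $\log N$. This does not affect Corollary 3.4. When $\Delta_n=o(r_n)$, we show that the remainder is negligible but do not determine its exact order. Finally, Theorem 3.2 is an existence result, and we do not know whether descent algorithms started far from $\theta_0$ stop at slow roots.

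## Appendix A: Proofs of the results in Section 3

We work on $\Omega_n$, and write $E^X$ for expectation given the design. In a bound that is uniform in $u$, the symbol $o_p(1)$ stands for a random variable that does not depend on $u$.

Let $\bar\zeta$ be the $C^1$ function that equals $\zeta$ on $[-\epsilon_0,\epsilon_0]$ and is affine on either side. Put $\Lambda(t)=\bar\zeta(t)-t$. Then $|\Lambda(t)|\le C|t|\min\{|t|,\epsilon_0\}^\gamma$. Separating the cases $|b|\le|a|$ and $|b|>|a|$ gives
$$|\Lambda(a+b)|\le C(|a|^{1+\gamma}+\epsilon_0^\gamma|b|).\tag{A.1}$$

Define the centered functions
$$\xi_i(x)=\varphi(e_i-x)-\zeta(x),\qquad\Xi_i(x)=\xi_i(x)-\varphi(e_i),$$
and note that $|\Xi_i(x)|\le C|x|^\gamma$. We write $\Xi(u)$ for the vector $(\Xi_i(u_i))_i$, and similarly $\xi(u)$. Let
$$L(u)=\frac1n\sum_i\int_0^{u_i}\{\xi_i(t)+\bar\zeta(t)\}\,dt+h^{2m}\{J(\theta_0,u)+\tfrac12J(u)\}.$$
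If $\|u\|_{\sup}\le\epsilon_0$, then $nL(u)=l_n(\theta_0+u)-l_n(\theta_0)$ and $nL'(u)g=\langle S_{n,\lambda}(\theta_0+u),g\rangle_1$. For every $u$, (2.2) gives
$$L'(u)g=\langle u-\tilde u,g\rangle_h+(V_n-V)(u,g)+\frac1n\sum_i\{\Xi_i(u_i)+\Lambda(u_i)\}g_i.\tag{A.2}$$
Since $\|g\|_1\le h^{-m}\|g\|_h$, every $\theta_0+u\in\mathcal Z_n(\delta_n)$ satisfies
$$\Big|\frac1n\sum_i\varphi(e_i-u_i)g_i+h^{2m}J(\theta_0+u,g)\Big|\le\bar\delta_n\|g\|_h\quad\text{for all }g.\tag{A.3}$$

**Lemma A.1.** *Let $R_0=r_n+\Delta_n^*$, and let $R=2^{-j_0}\in[R_0,1]$ with $j_0$ an integer. Put*
$$M(R)=\sup\{\|\Xi(u)\|_*:\ \theta_0+u\in\mathcal Z_n(\delta_n),\ \|u\|_h\le R\}.$$
*Then, uniformly in $R$ and on $\Omega_n$,*
$$E^XM(R)\le C(R/R_0)^\gamma\{\Delta_n^*+o(R_0)\}.$$

*Proof.* **Step 1: revealing the errors.** Put $y_j=2^{-j}$. By Proposition 5.3, we can generate $e_i$ by drawing an interval $I_{i0}$ and then bisecting repeatedly. At stage $j$, an independent sign $\sigma_{ij}$ selects the half $I_{i,j+1}$ of $I_{ij}$ that contains $e_i$.

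Let $\mathcal F_j$ be generated by the design and the intervals $I_{il}$, $l\le j$, $i\le n$. Given $\mathcal F_j$, the error $e_i$ is uniform on $I_{ij}$, whose length is of order $y_j$.

Let $\Phi_{ij}(x)$ be the average of $\varphi(\cdot-x)$ over $I_{ij}$. Assumption A.2 gives
$$|\Phi_{ij}(x)-\varphi(e_i-x)|\le Cy_j^\gamma,\qquad|\Phi_{ij}'(x)|\le Cy_j^{\gamma-1}.$$
Hence $\Phi_{i,j+1}-\Phi_{ij}=\sigma_{ij}d_{ij}$, where $d_{ij}$ is $\mathcal F_j$-measurable, bounded by $Cy_j^\gamma$, and Lipschitz with constant $Cy_j^{\gamma-1}$. Thus
$$\Xi_i=\psi_i+\sum_{j\ge j_0}\sigma_{ij}d_{ij},\qquad\psi_i=\Phi_{ij_0}-\varphi(e_i)-\zeta.\tag{A.4}$$
The $\psi_i$ are independent and centered, and satisfy the hypotheses of Proposition 5.2 with $y=R$. By (5.2), $\{\|u\|_h\le R\}\subset\mathcal E(2R,1)$. The $\psi_i$ therefore contribute at most $CR^\gamma N^{-1/2}$ to $E^XM(R)$.

**Step 2: sets known in advance.** Let $U_j$ consist of all $u$ with $\|u\|_h\le R$ that satisfy (A.3) when the errors are replaced by some numbers $e_i'\in I_{ij}$. The set $U_j$ is determined by $\mathcal F_j$. These sets decrease in $j$, and each contains every $u$ in the definition of $M(R)$.

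Suppose $u,u'\in U_j$ and $w=u-u'$ satisfies $|w|_n\le y_j$. Subtract the two relations (A.3), with $g=w$. By Assumption A.2 and (5.2),
$$h^{2m}J(w)\le\frac Cn\sum_i(y_j+|w_i|)^{\gamma}|w_i|+2\bar\delta_n\|w\|_h\le Cy_j^{1+\gamma}+C\bar\delta_n\{y_j+h^mJ(w)^{1/2}\}.$$
Hence $h^{2m}J(w)\le C(y_j^{1+\gamma}+\bar\delta_n^2)$, so that
$$w\in\mathcal E(Cy_j,k_j),\qquad k_j^{2s}=y_j^{\gamma-1}+\bar\delta_n^2y_j^{-2}.\tag{A.5}$$

Let $\mathcal N_j$ be the least number of sets of $|\cdot|_n$-diameter at most $y_j$ into which $U_j$ can be partitioned. Proposition 5.2(iii) gives $\log\mathcal N_{j_0}\le Ch^{-p}$. By (A.5), each part of $U_j$ lies in a translate of $\mathcal E(Cy_j,k_j)$. Since $U_{j+1}\subset U_j$, the same proposition gives
$$\log\mathcal N_{j+1}\le\log\mathcal N_j+Ck_jh^{-p}.$$
We have $k_j\ge1$ and $k_{j+1}/k_j\ge2^{(1-\gamma)/(2s)}$. Therefore $\log\mathcal N_j\le Ck_jh^{-p}$.

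**Step 3: averaging over the next digit.** Given $\mathcal F_j$, the set $U_j$, its covering and the functions $d_{ij}$ are fixed, while the $\sigma_{ij}$ are independent symmetric signs. Proposition 5.2(ii) and the trivial bound from (5.2) yield
$$E\Big\{\sup_{u\in U_j}\|(\sigma_{ij}d_{ij}(u_i))_i\|_*\,\Big|\,\mathcal F_j\Big\}\le Cy_j^\gamma\min\{1,\sqrt{k_j/N}\}.$$

**Step 4: summation.** Put $\kappa=\gamma-(1-\gamma)/(4s)$ and $y^\circ=\bar\delta_nN^{-s}$. By (A.4) and (A.5),
$$E^XM(R)\le C(R^\gamma N^{-1/2}+\Sigma_1+\Sigma_2),$$
where
$$\Sigma_1=\sum_{j\ge j_0}\min\{y_j^\gamma,N^{-1/2}y_j^\kappa\},\qquad\Sigma_2=\sum_{j\ge j_0}y_j^\gamma\min\{1,(y^\circ/y_j)^{1/(2s)}\}.$$
The two expressions in $\Sigma_1$ are equal at $y=N^{-2s/(1-\gamma)}$, and $\kappa$ has the sign of $\gamma-1/(4s+1)$. Summing geometric series,
$$\Sigma_1\le C\begin{cases}\eta_n,&\kappa<0,\\N^{-1/2}\log N,&\kappa=0,\\N^{-1/2}R^\kappa,&\kappa>0.\end{cases}$$
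If $\gamma<1/(2s)$, then $\Sigma_2\le C(y^\circ)^\gamma=C\eta_n'$. Otherwise, $y^\circ\le RN^{-s}$ gives $\Sigma_2\le CN^{-1/2}R^\gamma\log N$.

Finally, since $R\ge R_0\ge N^{-1/2}$, we have for $0<a\le\gamma$
$$N^{-1/2}R^a\le(R/R_0)^\gamma R_0N^{-a/2}.$$
Apply this with $a=\gamma$ and, when $\kappa>0$, with $a=\kappa$. □

*Proof of Theorem 3.1.* Let $\theta_0+u\in\mathcal Z_n(\delta_n)$. By (A.2) and $\|u\|_{\sup}\le\epsilon_0$,
$$\|u\|_h\le\|\tilde u\|_h+\bar\delta_n+\nu_n\|u\|_h+C\epsilon_0^\gamma.$$
For small $\epsilon_0$, all such $u$ therefore satisfy $\|u\|_h\le1$, with probability tending to one.

Next apply (A.1) with $a=\tilde u_i$ and $b=u_i-\tilde u_i$ in (A.2). The term $C\epsilon_0^\gamma\|u-\tilde u\|_h$ can be absorbed on the left. With Proposition 5.1(ii), this gives
$$\|u-\tilde u\|_h\le C\{\bar\delta_n+\nu_n\|u\|_h+\|\Xi(u)\|_*\}+o_p(r_n).\tag{A.6}$$

Sum over dyadic $R\in[R_0,1]$ to define
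$$M_n=\sum_R(R_0/R)^{(1+\gamma)/2}M(R).$$
Lemma A.1 gives $M_n=O_p(\Delta_n^*)+o_p(R_0)$. With $x=\|u\|_h/R_0$, we have $\|\Xi(u)\|_*\le CM_n(1+x)^{(1+\gamma)/2}$. Hence (A.6) implies
$$x\le O_p(1)+o(1)x+O_p(1)(1+x)^{(1+\gamma)/2}.$$
Since $\gamma<1$, it follows that $x=O_p(1)$ uniformly in $u$. Substituting in (A.6) completes the proof. □

The other proofs minimize perturbations of $L$. The next lemma shows that the resulting functions lie in the region where $L$ agrees with $l_n$.

**Lemma A.2.** *Let $A_n\to0$. Uniformly over all $u\in H^m$ such that*
$$|L'(u)g|\le A_n\sum_bh^p[g]_b\quad\text{for all }g,$$
*we have $\|u\|_{\sup}=o_p(1)$.*

*Proof.* We first prove the deterministic implication
$$|\langle u,g\rangle_h|\le A\sum_bh^p[g]_b\ \text{ for all }g\quad\Longrightarrow\quad U:=\max_b[u]_b\le CA,\tag{A.7}$$
using exponential weights in the manner of Agmon (1982).

Take $x_0$ in a block that attains $U$, and put $\omega(x)=\exp\{-\epsilon(1+|x-x_0|^2/h^2)^{1/2}\}$ with $0<\epsilon<1$. On each block, $\omega$ is comparable with its supremum $\omega_b$. Also $|\partial^\alpha\omega|\le C\epsilon h^{-|\alpha|}\omega$ for $1\le|\alpha|\le m$. Leibniz's rule and (5.1) give
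$$\langle u,\omega u\rangle_h\ge(c-C\epsilon)\sum_bh^p\omega_b[u]_b^2,\qquad[\omega u]_b\le C\omega_b[u]_b.$$
Fix $\epsilon$ small and take $g=\omega u$. The Cauchy–Schwarz inequality then gives $\sum_b\omega_b[u]_b^2\le CA^2\sum_b\omega_b\le CA^2$, which proves (A.7).

Now (A.2) and (2.2) give
$$\langle u,g\rangle_h=L'(u)g-(V_n-V)(u,g)-h^{2m}J(\theta_0,g)-\frac1n\sum_i\{\xi_i(u_i)+\Lambda(u_i)\}g_i.$$
Bound each term block by block, using $h^{2m}|J_b(\theta_0,g)|\le Ch^{m-p/2}h^p[g]_b$. By (A.7),
$$U\le C\Big\{A_n+(\nu_n+\epsilon_0^\gamma)U+h^{m-p/2}+\max_b[\xi(u)]_{*b}\Big\}.$$
For small $\epsilon_0$, it follows that $U\le o(1)+C\max_b[\xi(u)]_{*b}$. The $\xi_i$ are bounded, so $U\le C$.

After rescaling a block to $\mathbb I$, functions with $[\,\cdot\,]_b\le C$ lie in a fixed compact subset of $C(\mathbb I)$. The $\xi_i$ are independent, centered, bounded and equicontinuous. A finite net and Hoeffding's inequality therefore give, for each $\epsilon>0$,
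$$P\Big(\sup_{[u]_b\le C}[\xi(u)]_{*b}>\epsilon\,\Big|\,X_1,\dots,X_n\Big)\le C_\epsilon e^{-c_\epsilon N}.$$
There are at most $Cn$ blocks, and $N/\log n\to\infty$. Thus $U=o_p(1)$, and (5.1) finishes the proof. □

**Lemma A.3.** *Let $0\le\tau\to0$ and $\bar r=r_n+\tau$. Let $z=z_n\in H^m$ be deterministic, with $\|z\|_h+\|z\|_{\sup}\le C\tau$. Let $Q$ be a random weakly lower semicontinuous functional such that, for some random constant $q_n$,*
$$|Q(u)-q_n+\langle z,u\rangle_h|\le o_p(1)(\bar r^2+\|u\|_h^2)\quad\text{for all }u\in H^m.\tag{A.8}$$
*Then, with probability tending to one, $L+Q$ attains its minimum on $H^m$. Uniformly over its minimizers, $\|u-\tilde u-z\|_h=o_p(\bar r)$.*

*Proof.* Put $G_i(x)=\int_0^x\Xi_i$. Integrating (A.2),
$$L(u)=\tfrac12\|u\|_h^2-\langle\tilde u,u\rangle_h+\tfrac12(V_n-V)(u,u)+\frac1n\sum_iG_i(u_i)+\frac1n\sum_i\int_0^{u_i}\Lambda.$$

For $R>0$, write $G_i(x)=R\psi_i^{(1)}(x)+x\psi_i^{(2)}(x)$, where
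$$\psi_i^{(1)}(x)=\frac{RG_i(x)}{R^2+x^2},\qquad\psi_i^{(2)}(x)=\frac{xG_i(x)}{R^2+x^2}.$$
These functions are centered, bounded by $C|x|^\gamma$, and Lipschitz with constant $CR^{\gamma-1}$. Apply Proposition 5.2(i), with the constant $R$ and the function $u$ as test functions. This gives
$$E^X\sup_{\|u\|_h\le R}\Big|\frac1n\sum_iG_i(u_i)\Big|\le CR^{1+\gamma}N^{-1/2}.$$
Divide by $R^2$ and sum over $R=2^j\bar r$, $j\ge0$. The sum is at most $C\bar r^{\gamma-1}N^{-1/2}\le CN^{-\gamma/2}$. Hence
$$\Big|\frac1n\sum_iG_i(u_i)\Big|\le o_p(1)(\bar r^2+\|u\|_h^2)\quad\text{for all }u.$$

Let $u^*=\tilde u+z$. By Proposition 5.1(ii), $\|u^*\|_h=O_p(\bar r)$ and $\big||u^*|^{1+\gamma}\big|_n=o_p(\bar r)$. By (A.1), for every $w$,
$$\Big|\frac1n\sum_i\int_{u_i^*}^{u_i^*+w_i}\Lambda\Big|\le o_p(\bar r)\|w\|_h+C\epsilon_0^\gamma\|w\|_h^2.$$
Combining these bounds with (A.8), we obtain
$$(L+Q)(u^*+w)-(L+Q)(u^*)\ge\{\tfrac12-C\epsilon_0^\gamma-o_p(1)\}\|w\|_h^2-o_p(\bar r^2).$$
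For small $\epsilon_0$, this proves coercivity and the asserted bound. Point evaluations are weakly continuous, so $L+Q$ is weakly lower semicontinuous and attains its minimum. □

*Proof of Theorem 3.3.* Apply Lemma A.3 with $Q=0$ and $z=0$. The minimizers of $L$ satisfy $L'(u)=0$, so $\|u\|_{\sup}=o_p(1)$ by Lemma A.2. With probability tending to one, they are therefore exactly the minimizers of $L$ over $\{\|u\|_{\sup}\le\epsilon_0\}$. On that set $nL$ agrees with $l_n(\theta_0+\cdot)$ up to a constant. □

*Proof of Theorem 3.2.* **Step 1: a tilt supported on isolated points.** Call $i$ *isolated* if no other design point lies within distance $n^{-1/p}$ of $X_i$. The conditional probability of this event given $X_i=x$ is
$$\pi(x)=\{1-P(|X-x|\le n^{-1/p})\}^{n-1}\ge c.$$

For isolated $i$, let $\beta_i$ be a smooth bump of radius $n^{-1/p}/2$, with $0\le\beta_i\le1$ and $\beta_i(X_i)=1$, obtained by rescaling one fixed function. These bumps have disjoint supports and vanish at the other design points. They satisfy
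$$J(\beta_i)\le Cn^{2s-1},\qquad\lambda J(\beta_i)\le CN^{2s}.\tag{A.9}$$

Choose a smooth $\chi$ such that $\chi'$ has compact support in the interior of $I_0$ and $E\chi'(e)=1$. For $\tau\to0$, define
$$a_i=\frac{v(X_i)\,1\{i\text{ isolated}\}}{\pi(X_i)},\qquad Q_0(u)=\frac\tau n\sum_ia_i\chi(e_i-u_i).$$
We claim that $Q_0$ satisfies (A.8) with $z=\tau v$.

The variables $b_i=a_i\chi'(e_i)-v(X_i)$ are bounded. Suppose $|X_i-X_j|>2n^{-1/p}$, and let $q_i,q_j=O(1/n)$ be the probabilities of the two balls of radius $n^{-1/p}$. Given $X_i,X_j$, the probabilities that $i$, $j$, or both are isolated equal $(1-q_i)^{n-2}$, $(1-q_j)^{n-2}$ and $(1-q_i-q_j)^{n-2}$. Hence $E(b_ib_j\mid X_i,X_j)=O(1/n)$. For $i\ne j$, the event $|X_i-X_j|\le2n^{-1/p}$ has probability $O(1/n)$. Consequently,
$$E\|b\|_*^2=n^{-2}\sum_{i,j}E\{b_ib_jK^h(X_i,X_j)\}\le C/N.$$
Taylor's formula now gives
$$Q_0(u)=Q_0(0)-\tau V_n(v,u)+O_p(\tau N^{-1/2})\|u\|_h+O(\tau|u|_n^2).$$
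Also $|V_n(v,u)-\langle v,u\rangle_h|\le C(\nu_n+h^m)\|u\|_h$, because $v$ is fixed. The claim follows.

In the next two steps we put
$$y=(C_1\tau)^{1/\gamma},$$
where $C_1$ is a large constant. Note that $y=o(\tau)$ and $y^{1+\gamma}=C_1\tau y=o(\tau^2)$.

**Step 2: proof of (i).** Let $\tau=\tau_n$. Divide $I_0$ into intervals with lengths in $[y,2y]$. In each of them choose a point $x_l$ and a step $t_l\le y$ as in Proposition 5.4(i).

Let $T$ be constant on each component of $\mathbb R\setminus\{x_l\}$, and equal there to one of the values of $\chi$ on that component. Let $T_i$ be the function $a_iT$, given the smaller one-sided limit at each $x_l$. Then $T_i$ is lower semicontinuous and $|T_i-a_i\chi|\le Cy$. Therefore
$$Q(u)=\frac\tau n\sum_iT_i(e_i-u_i)$$
differs from $Q_0$ by at most $C\tau y=o(\tau^2)$. By Lemma A.3, $F=n(L+Q)$ has a minimizer $u$, with $\|u-\tilde u-\tau v\|_h=o_p(r_n+\tau)$.

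Suppose that $e_i-u_i=x_l$ for some isolated $i$ and some $l$. Consider the second difference
$$F(u+t_l\beta_i)+F(u-t_l\beta_i)-2F(u).$$
Only the $i$th observation and the penalty contribute to it. The loss $\rho$ contributes at most $-cy^{1+\gamma}$. The Lipschitz correction $\bar\zeta-\zeta$ contributes at most $Cy^2$, and the penalty at most $Cy^2N^{2s}$, by (A.9). The staircase contributes at most $C\tau y$. The second difference is thus at most
$$y^{1+\gamma}\Big\{-c+C\Big(\frac{C_1\tau}{\eta_n}\Big)^{(1-\gamma)/\gamma}+\frac C{C_1}\Big\}.$$
Choose $C_1$ large and then $c_0$ small. The bound is negative, which contradicts minimality.

So no isolated residual lies at a jump of $T$. Since $T_i=0$ for the other indices, $Q$ is constant in a neighborhood of $u$. Hence $u$ is a local minimizer of $L$ itself, and $L'(u)=0$. Lemma A.2 gives $\|u\|_{\sup}=o_p(1)$. Thus $\hat\theta=\theta_0+u$ is a local minimizer of $l_n$ and an exact root. This proves (i).

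**Step 3: the term $\eta_n'$.** In this step and the next we may assume $\delta_n>0$. Take $v=1$ and $\tau=c\eta_n'$, with $c$ small. Let $\bar\varphi(x)$ be the average of $\varphi$ over $[x-y,x+y]$, and put
$$Q(u)=Q_0(u)+\frac1n\sum_{i\text{ isolated}}\int_0^{u_i}(\bar\varphi-\varphi)(e_i-t)\,dt.$$
One primitive of $\varphi-\bar\varphi$ is
$$x\mapsto\frac1{2y}\int_0^y\{\rho(x+t)+\rho(x-t)-2\rho(x)\}\,dt,$$
which is bounded by $Cy^{1+\gamma}=o(\tau^2)$. Lemma A.3 therefore gives a minimizer $u$ of $L+Q$ with $\|u-\tilde u-\tau\|_h=o_p(r_n+\tau)$.

We have $|L'(u)g|=|Q'(u)g|\le C\tau n^{-1}\sum|g_i|$. Lemma A.2 then gives $\|u\|_{\sup}=o_p(1)$. With $x_i=e_i-u_i$, stationarity reads
$$\sum_{i\text{ not isolated}}\varphi(x_i)g_i+\sum_{i\text{ isolated}}\{\bar\varphi(x_i)-\tau a_i\chi'(x_i)\}g_i+\lambda J(\theta_0+u,g)=0.$$

For each isolated $i$, the expression in braces equals $\varphi(x_i-w_i)$ for some $|w_i|\le y$. If $\chi'(x_i)=0$, this follows from the continuity of $\varphi$. Otherwise $[x_i-y,x_i+y]\subset I_0$ for large $n$, and it follows from Proposition 5.4(ii), since $C_1$ is large.

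Put $w=\sum_{i\text{ isolated}}w_i\beta_i$ and $\theta=\theta_0+u+w$. Then $S_{n,\lambda}(\theta)=\lambda Ww$. By (A.9),
$$\|S_{n,\lambda}(\theta)\|_1\le\lambda J(w)^{1/2}\le C\lambda n^sy=C(C_1c)^{1/\gamma}\delta_n\le\delta_n$$
for small $c$. Also $\|w\|_{\sup}\le y=o(\tau)$. With probability tending to one, we conclude that $\theta\in\mathcal Z_n(\delta_n)$ and $\|\theta-\tilde\theta\|_0\ge\tau/2-o_p(r_n)$.

**Step 4: the term $\bar\delta_n$.** Fix a finite-dimensional space of smooth functions supported in the interior of $\mathbb I$, of dimension greater than that of the polynomials of degree below $m$. Rescaled to a block $b$, it contains a function $z_b$ of supremum norm one that is $V$-orthogonal to these polynomials.

Put $z=\tau\sum_bz_b$, with $\tau=c\bar\delta_n$. Equivalence of norms on the fixed space gives $[z]_b\le C\tau$ and $\|z\|_0\ge\tau/C$. Poincaré's inequality on each block gives
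$$|\langle z,g\rangle_h|\le C\tau h^mJ(g)^{1/2}.$$

Apply Lemma A.3 with $Q=-\langle z,\cdot\rangle_h$. The minimizer satisfies $L'(u)=\langle z,\cdot\rangle_h$, so Lemma A.2 applies. It follows that $\|S_{n,\lambda}(\theta_0+u)\|_1\le Cn\tau h^m\le\delta_n$ for small $c$, while $\|u-\tilde u\|_0\ge\tau/C-o_p(r_n)$.

Part (ii) follows from Steps 3 and 4 and from part (i) with $v=1$, after decreasing $c_0$. □

*Proof of Corollary 3.4.* Here $r_n\asymp N^{-1/2}$, so part (i) follows from Theorem 3.3. We have $\eta_n=o(N^{-1/2})$ exactly when $\gamma>1/(4s+1)$. Theorems 3.1 and 3.2 with $\delta_n=0$ then give (ii).

In (iii), $\bar\delta_n=\epsilon_nN^{-1/2}$ with $\epsilon_n\to0$, and $\eta_n'=\epsilon_n^\gamma N^{-\gamma(2s+1)/2}$. If $\gamma\ge1/(2s+1)$, then $\Delta_n^*=o(N^{-1/2})$. Otherwise the choice $\epsilon_n=1/\log N$ gives $N^{1/2}\eta_n'\to\infty$. □

## Appendix B: Proofs of the propositions in Section 5

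*Proof of Proposition 5.1.* (i) We use Bernstein's inequality in a Hilbert space (Pinelis (1994)). If $\xi_i$ are independent and centered, with $\|\xi_i\|\le M$ and $\sum E\|\xi_i\|^2\le\sigma^2$, then
$$P\Big(\Big\|\sum\xi_i\Big\|\ge x\Big)\le2\exp\{-x^2/(2\sigma^2+2Mx)\}.$$

By (5.1), evaluation at $x\in b$ is represented in $(H^m(b),[\,\cdot\,]_b)$ by an element $k_x$ of norm at most $C$. Apply the inequality to the centered versions of the Hilbert–Schmidt operators $1\{X_i\in b\}\,k_{X_i}\otimes k_{X_i}$. Here $M\le C$ and $\sigma^2\le CN$. With probability at least $1-2n^{-2}$, their sum has norm at most $C\sqrt{N\log n}$.

A union bound over the blocks gives the inequality, with $\nu_n=C\sqrt{\log n/N}$. Taking $u=g=1$ bounds the number of design points in each block.

(ii) Write $\tilde u=\tilde u^{(1)}+\tilde u^{(2)}$, where $\tilde u^{(1)}=E\tilde u$ and $\tilde u^{(2)}=-n^{-1}\sum\varphi(e_i)K^h_{X_i}$. Then
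$$\|\tilde u^{(1)}\|_h=B_n,\qquad\|\tilde u^{(1)}\|_{\sup}\le Ch^{m-p/2}\to0,\qquad E\|\tilde u^{(2)}\|_h^2\le C/N.$$
The $\varphi(e_i)$ are bounded, independent and centered. On $\Omega_n$, for every $x$,
$$E^X\tilde u^{(2)}(x)^4\le C(n^{-1}|K_x^h|_n^2)^2\le CN^{-2}.$$
Hence $\big||\tilde u|^{1+\gamma}\big|_n=o(B_n)+O_p(N^{-(1+\gamma)/2})=o_p(r_n)$. □

*Proof of Proposition 5.2.* By scaling, we may take $y=1$.

**An entropy bound.** Let $\mu$ be a finitely supported measure on $\mathbb I$ with mass at most $C$. For $k\ge1$ and $0<\epsilon\le1$, the logarithm of the $\epsilon$-covering number in $L^2(\mu)$ of
$$\{w:\ \|w\|_{L^2(\mu)}\le1,\ J(w)\le k^{2s}\}$$
is at most
$$Ck\epsilon^{-1/s}\log(2/\epsilon).\tag{B.1}$$
To see this, we use the partition argument of Birman and Solomyak (1967). Given $q\ge1$, start from $\mathbb I$ and split a dyadic cube $Q$ whenever $\mu(Q)|Q|^{2s-1}>q^{-2s}$. In generation $t$, the number of cubes split is at most $\min\{2^{pt},Cq^{2s}2^{-pt(2s-1)}\}$. So the process ends with at most $Cq$ cubes.

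On each final cube, some polynomial of degree below $m$ approximates $w$ uniformly, with squared error at most $C|Q|^{2s-1}J_Q(w)$. Thus $w$ is within $Cq^{-s}J(w)^{1/2}$, in $L^2(\mu)$, of a fixed space of dimension at most $Cq$. Taking $q=Ck\epsilon^{-1/s}$ and covering a ball in this space proves (B.1).

Applying (B.1) to the empirical measure, with $kh^{-p}$ in place of $k$, proves (iii).

**Proof of (i).** We use two further published results. The unit ball of $H^m(\mathbb I)$ has supremum norm entropy at most $C\epsilon^{-1/s}$ (Birman and Solomyak (1967)). Also, if $Z$ is a supremum of linear forms in independent signs, whose coefficient vectors have Euclidean norm at most $v$, then
$$P(Z\ge EZ+x)\le e^{-x^2/(8v^2)}\tag{B.2}$$
(Boucheron, Lugosi and Massart (2013, Theorem 6.10)).

Let $\mu_b=N^{-1}\sum_{X_i\in b}\delta_{X_i}$, and put
$$\{w\}_b^2=\|w\|_{L^2(\mu_b)}^2+k^{-2s}h^{2m-p}J_b(w).$$
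Then $\sum_bh^p\{w\}_b^2\le2$ for $w\in\mathcal E(1,k)$. For $q\ge1$, let
$$Z_b(q)=\sup\Big\{\frac1N\sum_{X_i\in b}\sigma_ig_i\psi_i(w_i):\ [g]_b\le1,\ \{w\}_b\le q\Big\}.$$
The process in this supremum vanishes at $g=0$. It has sub-Gaussian increments for the metric
$$CN^{-1/2}\Big(\|w-w'\|_{L^2(\mu_b)}+q\sup_b|g-g'|\Big).$$
Dudley's entropy integral converges because $s>1/2$. With (B.1) on the rescaled block, it gives $EZ_b(q)\le C_2q\sqrt{k/N}$.

By Hölder's inequality, the coefficient vectors in $Z_b(q)$ have norm at most $Cq^\gamma N^{-1/2}$. Define
$$W_b=\sup_{q=1,2,4,\dots}\big(Z_b(q)-(C_2+1)q\sqrt{k/N}\big)_+.$$
Since $\gamma<1$, (B.2) gives
$$EW_b^2\le\frac CN\sum_qq^{2\gamma}\exp(-cq^{2-2\gamma})\le\frac CN.$$
For every $w$,
$$[(\sigma_i\psi_i(w_i))_i]_{*b}\le W_b+C(1+\{w\}_b)\sqrt{k/N}.$$
Square this inequality, multiply by $h^p$, and sum over the blocks. This proves the first assertion of (i). The second follows by symmetrization.

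**Proof of (ii).** For each $v\in T$, part (i) applies to the functions $\psi_i(v_i+\cdot)$. By (5.2), the coefficient vectors now have norm at most $Cn^{-1/2}$. So (B.2) shows that taking the maximum over $T$ adds at most $C\sqrt{(1+\log|T|)/n}\le C\sqrt{k/N}$ to the expectation. □

*Proof of Proposition 5.3.* Write $f_e=F_+-F_-$, where $F_+(x)$ and $F_-(x)$ are the positive and negative variations of $f_e$ on $(-\infty,x]$. Both are continuous and nondecreasing, with the same finite limit $F_\infty$.

For small $a_0>0$,
$$F_-(x+a_0)-F_-(x)<f_e(x)\quad\text{for all }x.$$
In the left tail, the left side is zero. In the right tail, it equals $f_e(x)-f_e(x+a_0)$. On the remaining compact set, the inequality follows from the uniform continuity of $F_-$ and the positivity of $f_e$.

Thus $F_-(x+a_0)<F_+(x)$ for all $x$. For $0<t<F_\infty$, the set $I_t=\{x:F_-(x)<t<F_+(x)\}$ is therefore a bounded interval of length at least $a_0$. Moreover,
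$$f_e=\int_0^{F_\infty}1_{I_t}\,dt.$$
Dividing each $I_t$ into equal pieces with lengths in $[a_0,2a_0]$ gives the required mixture. □

*Proof of Proposition 5.4.* (i) Suppose that no such $c$ exists. Then there are intervals $I_k=[x_k,x_k+y_k]\subset I_0$ on which all second differences of $\rho$ are at least $-y_k^{1+\gamma}/k$. The functions
$$\varphi_k(x)=y_k^{-\gamma}\{\varphi(x_k+y_kx)-\varphi(x_k)\},\qquad0\le x\le1,$$
are uniformly bounded and equicontinuous. A subsequence converges uniformly to some $\varphi_\infty$.

The primitive of $-\varphi_\infty$ has nonnegative second differences, so $\varphi_\infty$ is monotone. On the other hand, $\varphi_\infty$ inherits the lower bound in Assumption A.5. Dividing $[0,1]$ into $M$ equal parts gives $|\varphi_\infty(1)-\varphi_\infty(0)|\ge cM^{1-\gamma}$ for every $M$, which is impossible.

(ii) By Assumptions A.2 and A.5, there is a subinterval of length $c|I|$, containing a minimum point of $\varphi$ on $I$, on which $\varphi\le\max_I\varphi-c|I|^\gamma$. So the average of $\varphi$ over $I$ lies at least $c^2|I|^\gamma$ below the maximum. In the same way, it lies at least $c^2|I|^\gamma$ above the minimum. The intermediate value theorem completes the proof. □
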